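# Auditing Near-Optimal Policies Needs Few Rounds of Adaptivity: A Round–Query Law via Occupancy Rashomon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor can query a black-box policy at many states in parallel, but following one trajectory of effective horizon $H$ takes about $H$ sequential rounds. We determine how far knowledge of the deployment class can shorten this process. Let $C(r)$ be the occupancy Rashomon capacity of the class at cover radius $r$. At accuracy $\eta$, with $q\ge\mathrm{poly}(H/\eta)$ queries per round, the worst-case number of rounds is
$$1+\inf_{0<r\le\eta/8}\left\{\frac{rH}{\eta}+\frac{C(r)}{\log q}\right\}$$
up to factors polylogarithmic in $q$, whenever the infimum is at most $H$. The lower bound holds for exact queries and known dynamics. The upper bound uses only sampled transitions and a list of approximate occupancies. It applies to every finite Markov chain and does not depend on the number of states or actions. For fine covers we also find the exact exponent: $k$ rounds require $2^{C/k}$ queries, up to polynomial factors. Thus a static audit can be exponentially hard in capacity, while a number of rounds linear in capacity makes the cost polynomial.

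## 1 Introduction

Policies with nearly equal return can behave very differently, and an auditor who receives one as a black box must find out which behavior was deployed. Shihab, Akter and Sharma [1] formalize this task as estimating the discounted occupancy from local queries. They measure a deployment class by its occupancy Rashomon capacity, the metric entropy of its near-optimal occupancies. They prove that auditing costs exponentially many queries in this capacity when local signatures are sparse, and they ask which structural parameter governs intractability.

Their hard instance with $M$ policies has horizon $16M$, so its cost is linear in the horizon. In general, rollouts followed by classical hypothesis selection have polynomial cost once the cover radius is a small fraction of the accuracy. Rollouts are sequential, however. A fixed test suite has one round of interaction, and an audit that submits batches to a developer has only a few. We show that capacity governs this number of rounds.

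There are two obstructions to a short audit. The auditor may learn only about $\log q$ bits per round about where the policy goes, which costs $C(r)/\log q$ rounds. The policy may also enter, with probability about $\eta$, a corridor of length $rH/\eta$ that is invisible at radius $r$ and must be followed step by step. Overcoming the second obstruction afresh at each stage of the first multiplies the two costs. Our main result is that they add, up to logarithms. For example, capacity $C(r)=r^{-p}$ gives about $H^{p/(p+1)}$ rounds for every $p>0$, whereas the product gives no polynomial saving when $p\ge1$.

Section 4 proves the lower bounds with a hidden-path MDP. Section 5 gives an explicit auditor with the optimal exponent $2^{C/k}$ for fine covers. Section 6 proves the additive bound for all radii. The bounds concern queries and rounds. They do not concern running time, and the auditor of Section 6 is obtained through the minimax theorem.

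## 2 Related Work

Rashomon capacity was introduced for classifiers by Hsu and Calmon [2] and adapted to occupancies in [1], whose oracles we use. Li, Bi and Ding [3] design audit probes over several rounds for a known target policy, with the aim of reducing evaluation error. Batch complexity in reinforcement learning has been studied under linear function approximation [4, 5]. We assume no such structure.

The closest estimation result is due to van der Laan and Kallus [6]. They show that realizability of the occupancy ratio suffices for offline evaluation when the data cover the target. Without coverage, they recover the occupancy up to the first uncovered state. Our auditor must find the coverage, and we count the rounds this takes. Clipping occupancies against the data distribution appears in [7, 8], and our pairwise tests descend from those of Yatracos [9, 10].

Speculative decoding [11] and parallel sampling [12] also shorten sequential computations. Pan [13] obtains rates that are logarithmic in the draft budget. These methods use exact conditional probabilities and a draft transition law. Our upper bounds have neither: a candidate occupancy need not specify any transitions, and the oracle returns only samples.

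Our lower bound is a pointer-chasing argument in the tradition of [14]. The combination of minimax duality, posterior sampling and an entropy potential comes from bandit theory [15, 16]. We also use Garsia's energy inequality [17]. The main new ingredient is a flow inequality in which each state has its own time scale, chosen from the future evolution of the posterior.

## 3 Problem Formulation

Consider a finite discounted MDP with discount $\gamma$ and horizon $H=(1-\gamma)^{-1}\ge2$. A stationary policy $\pi$ has occupancy
$$d^\pi(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr{}^\pi(s_h=s,a_h=a).$$
Let $\mathcal D$ be the set of occupancies of the $\varepsilon$-optimal policies in a deployment class $\mathcal F$. An *exact* query at $s$ returns $\pi(\cdot\mid s)$, and a *sample* query returns an independent draw from it.

Throughout, $0<\eta\le1/16$ and $\log$ has base two. For measures, $|x|$ is total mass and $x\wedge y$ is the pointwise minimum. Probability measures satisfy $\mathrm{TV}(x,y)=1-|x\wedge y|$.

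**Definition 1 (Capacity profile).** $C(r)$ is the logarithm of the least number of closed TV balls of radius $r$, centered at probability measures, that cover $\mathcal D$. The capacity of [1] is the case $r=1/H$.

**Definition 2 (Batched auditing).** A $(k,q)$-auditor uses $k$ rounds of at most $q$ queries each. A round's queries may depend only on earlier rounds and private randomness. For every $\varepsilon$-optimal $\pi\in\mathcal F$, it outputs $\widehat d$ with $\mathrm{TV}(\widehat d,d^\pi)\le\eta$ with probability at least $2/3$.

Unlike [1], we keep the cover radius and the accuracy as separate parameters. Our upper bounds solve the following more general problem.

**Definition 3 (Occupancy selection).** Let $\mathcal X$ be finite and let $\circ$ be an additional start state. An unknown Markov kernel $K$ from $\mathcal X\cup\{\circ\}$ to $\mathcal X$ has occupancy
$$d=(1-\gamma)\sum_{h\ge0}\gamma^h\delta_\circ K^{h+1}.$$
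We are given $c_1,\dots,c_M\in\Delta(\mathcal X)$, with $\mathrm{TV}(c_i,d)\le r$ for some unknown $i$. A query at $s$ returns a fresh sample from $K(s,\cdot)$. The goal is to output a candidate within $\eta$ of $d$ with probability at least $2/3$.

For auditing, take $\mathcal X$ to be the state-action pairs and the candidates to be the centers of a cover. A query to $K$ costs one simulated transition and one sample query to the policy. Given the cover, a simulator is all that is needed of the dynamics.

**Theorem 4 (Round–query law).** There is an absolute constant $C_0$ with the following property. Let $q\ge(C_0H/\eta)^{64}$ and $\kappa:(0,\eta/8]\to[1,\infty)$, and suppose that
$$\Lambda:=\inf_{0<r\le\eta/8}\left\{\frac{rH}{\eta}+\frac{\kappa(r)}{\log q}\right\}\le H.$$
Let $R$ be the least $k$ such that every auditing problem of horizon $H$ with $C(r)\le\kappa(r)$ on $(0,\eta/8]$ has a $(k,q)$-auditor. For either oracle,
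$$\lfloor\Lambda/20\rfloor\le R\le O\big((1+\Lambda)\log^{10}q\big).$$

The lower bound is Corollary 6(b). The upper bound follows from Theorem 8, which loses no logarithm on the capacity term.

## 4 Exact Local-Query Lower Bounds

One construction exhibits both obstructions. Fix integers $A\ge2$ and $\ell\ge0$, and a probability $p$. The actions are $[A]$. The states are the words over $[A]$ of length at most $\ell$, together with absorbing states $\bot,g_1,g_2$. All rewards equal one, so every policy is optimal.

The initial state is the empty word with probability $p$ and $\bot$ otherwise. At a word of length less than $\ell$, an action appends itself. At a word of length $\ell$, action $1$ leads to $g_1$ and every other action leads to $g_2$. For $w\in[A]^\ell$ and $b\in\{1,2\}$, the policy $\pi_{w,b}$ spells $w$, plays $b$ at $w$, and plays $1$ elsewhere.

**Theorem 5 (Hidden-path MDP).** This class satisfies $C(r)\le1+\ell\log A$ for all $r$, and $C(r)\le1$ for $r\ge p(\ell+1)/H$. If $p\gamma^{\ell+1}>2\eta$, every $(k,q)$-auditor with the exact oracle satisfies
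$$kq\ge A^{\lfloor\ell/k\rfloor}/6.$$

*Proof.* There are $2A^\ell$ policies. Occupancies with the same $b$ differ only on the word states, whose mass is $p(1-\gamma^{\ell+1})\le p(\ell+1)/H$. Occupancies with different $b$ are at distance at least $p\gamma^{\ell+1}$, so a successful audit determines $b$.

Draw $(w,b)$ uniformly and put $n=\lfloor\ell/k\rfloor$. Consider a modified oracle that, in round $t$, answers $1$ at all words of length at least $tn$ and answers correctly elsewhere. With this oracle the output is independent of $b$, and the queries of round $t$ depend on $w$ only through its first $(t-1)n$ letters. A queried word of length at least $tn$ is therefore a prefix of $w$ with probability at most $A^{-n}$. Unless this happens, the real and modified runs coincide. The success probability is thus at most $1/2+kqA^{-n}$. ∎

**Corollary 6 (Lower bounds in capacity).**

(a) For every integer $1\le C\le H$, there is a two-action class of capacity at most $C$ at all radii for which every $(k,q)$-auditor has $kq\ge2^{C/k}/12$.

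(b) In Theorem 4, $R\ge\lfloor\Lambda/20\rfloor$.

*Proof.* Note that $\gamma^H\ge1/4$. For (a), take $A=2$, $\ell=C-1$ and $p=1$, and use $\lfloor(C-1)/k\rfloor\ge C/k-1$.

For (b), assume $\Lambda\ge20$ and take $\ell+1=\lfloor\Lambda/20\rfloor$, $p=12\eta$ and $A=q^3$. If $r<p(\ell+1)/H$, the definition of $\Lambda$ gives
$$\kappa(r)\ge\big(\Lambda-12(\ell+1)\big)\log q\ge8(\ell+1)\log q\ge C(r).$$
For larger $r$ we have $C(r)\le1\le\kappa(r)$. Finally, $k\le\ell$ would force $Hq\ge kq\ge q^3/6$, which is false. ∎

## 5 Sample-Query Auditing with a Fine Cover

Suppose that two distant candidates both pass flow tests on the region queried so far. Mass keeps entering their common part, so they must also overlap outside that region. Few candidates can have such an overlap with the correct one.

**Theorem 7 ($k$-th root law).** Let $k,L\ge1$ be integers, let $\beta=1-\gamma^L$, and suppose $r\le\beta\eta/48$. Occupancy selection can be solved in $kL$ rounds with
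$$O\big(M^{1/k}(\beta\eta)^{-3}\log(2kM)\big)$$
queries per round.

*Proof.* Put $\mu=\beta^{-1}(1-\gamma)\sum_{h<L}\gamma^h\delta_\circ K^{h+1}$ and $\mathcal Tx=\beta\mu+(1-\beta)xK^L$, so that $\mathcal Td=d$. Let $\xi=\beta\eta/48$ and $B=M^{1/k}/\xi$. For $j\ne j'$, let $E_{jj'}=\{c_j<c_{j'}\}$, with ties assigned so that $E_{jj'}$ and $E_{j'j}$ partition $\mathcal X$.

Maintain a set $V$ of candidates, initially $[M]$. In one phase, let $\bar c$ be their average and put $x_{jj'}=c_j\wedge c_{j'}\wedge B\bar c$. In $L$ rounds, draw independent triples with $s\sim\bar c$, $s'\sim K^L(s,\cdot)$ and $s''\sim\mu$. The variable
$$\beta\mathbf 1\{s''\in E_{jj'}\}+(1-\beta)\frac{x_{jj'}(s)}{\bar c(s)}\mathbf 1\{s'\in E_{jj'}\}$$
lies in $[0,B]$ and has mean $(\mathcal Tx_{jj'})(E_{jj'})\le1$. By Bernstein's inequality, $O(B\xi^{-2}\log(2kM))$ triples per phase estimate all these means within $\xi$, in all $k$ phases, with probability at least $2/3$. Assume that they do.

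Retain $j$ if, for every other $j'\in V$, the estimate is at most $c_j(E_{jj'})+3\xi$. Call the retained set $V'$. The correct candidate $i$ is retained, because $x_{ij}\le d+(c_i-d)_+$ gives
$$(\mathcal Tx_{ij})(E_{ij})\le d(E_{ij})+r\le c_i(E_{ij})+2r.$$
If $j\ne i$ is also retained, adding the two tests gives $\beta+(1-\beta)|x_{ij}|\le|c_i\wedge c_j|+8\xi$. If in addition $\mathrm{TV}(c_i,c_j)>\eta/3$, then
$$|c_i\wedge c_j|-|x_{ij}|\ge\beta\eta/3-8\xi=8\xi.$$
On the other hand, Markov's inequality at each state gives
$$\sum_{j\in V}\big(|c_i\wedge c_j|-|x_{ij}|\big)\le\sum_sc_i(s)\,\#\{j\in V:c_j(s)>B\bar c(s)\}\le|V|/B.$$
Hence at most $|V|M^{-1/k}/8$ members of $V'$ are farther than $\eta/3$ from $c_i$.

If $|V'|\ge|V|M^{-1/k}$, output any member that is within $\eta/3$ of more than half of $V'$. Candidate $i$ qualifies, and any qualifying candidate is within $2\eta/3+r\le\eta$ of $d$. Otherwise continue with $V'$. This cannot happen $k$ times, since $i$ is never removed. ∎

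With $L=1$ and $C=C(\eta/(48H))$, Theorem 7 matches Corollary 6(a) up to polynomial factors. For $0<r\le\eta/96$ one can take $L=\lceil96rH/\eta\rceil$, since $\beta\ge\frac12\min\{1,L/H\}$. This gives the product of the two costs in Theorem 4.

## 6 Sample-Query Auditing at Every Radius

**Theorem 8 (Additive upper bound).** If $r\le\eta/8$ and $q\ge(C_0H/\eta)^{64}$, occupancy selection can be solved with $q$ queries per round in
$$O\left(\frac{\log M}{\log q}+\Big(1+\frac{rH}{\eta}\Big)\log^{10}q\right)$$
rounds.

The auditor repeatedly launches paths from its posterior guess and keeps extending all earlier paths. The analysis joins pieces of these paths into a flow. Each joint exposes the approximation error at the state where it is made. We make joints frequently only at states whose posterior weight is about to rise. A bounded martingale cannot rise often, so each unit of approximation error is charged only polylogarithmically many times.

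### 6.1 The posterior-sampling auditor

Set
$$\xi=1/\lfloor q^{1/32}\rfloor,\quad\lambda=\lceil20\log(1/\xi)\rceil,\quad B=\xi^{-4},\quad m=\xi^{-6},\quad N=\xi^{-31},$$
$$T=\left\lceil C_1\left(\lambda^{-1}\log M+(1+rH/\eta)\lambda^{10}\right)\right\rceil.$$
Here $C_0$ and $C_1$ are large absolute constants, and the implied constants in the lemmas do not depend on them. If $T>\lambda H$, complete rollouts suffice (Appendix A.2). So assume $T\le\lambda H$. For large $C_0$, both $T$ and $\log M$ are then at most $1/\xi$, and $\lambda^2H\xi/\eta$ is as small as we wish.

Define lengths $L_0=1$ and $L_a=\lambda2^a$ for $a\ge1$. Put $\ell_a=L_0+\dots+L_a\le2\lambda2^a$ and $\ell_{-1}=0$. Let $D$ be the largest index with $\ell_D\le T$. Then
$$D\le\lambda,\qquad2^D\le1/\xi,\qquad T2^{-D}\le4\lambda.$$
For $t\in[T]$ and $0\le a\le D$, write $t_a=t+2\ell_a\le3T$.

An *instance* is a pair $\theta=(K,i)$ whose occupancy $d^\theta$ is within $r$ of $c_i$. By minimax duality (Appendix A.1), it suffices to succeed with probability $3/4$ under an arbitrary finitely supported prior on instances. Let $\mathcal H_t$ be the history before round $t$, and let $p_t$ be the posterior law of $i$ given $\mathcal H_t$. In round $t=1,\dots,3T$ the auditor acts as follows.

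1. It draws $J_{t,1},\dots,J_{t,m}$ independently from $p_t$, and sets $\bar c_t=\frac1m\sum_lc_{J_{t,l}}$ and $\omega_t=\frac12(\delta_\circ+\bar c_t)$.
2. If $t\le T$, it launches $N$ independent particles from $\omega_t$.
3. It advances every particle launched so far by one query.

It outputs $c_{J_{t_D,l}}$ for uniformly random $t\in[T]$ and $l\in[m]$. Each round uses at most $TN\le q$ queries. We regard each particle as an infinite path. For a particle launched in round $t$, the history $\mathcal H_{t+h}$ contains its first $h$ steps.

For the analysis, write $c=c_i$ for the correct candidate and define its overlaps with the posterior:
$$\nu_t=\sum_jp_t(j)\,(c\wedge c_j),\qquad\widehat\nu_t=\xi c+\frac1m\sum_lc\wedge c_{J_{t,l}}.$$
Given $\theta$ and $\mathcal H_t$, the summands at $s$ are independent, lie in $[0,c(s)]$, and have mean $\nu_t(s)$. Hence
$$\mathbb E\|\widehat\nu_t-\xi c-\nu_t\|_1\le\xi^3,\qquad\mathbb E\|\widehat\nu_t-\nu_t\|_1\le2\xi.\tag{1}$$

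Let $U_t=\{s:c(s)>B\omega_t(s)\}$ be the region that round $t$ fails to cover. Overlap in this region reveals many bits about $i$, so it is rare.

**Lemma 9 (Overlap is usually covered).** Let $G_t$ be the event $\nu_{t+2}(U_t)\le3\xi$. Then $\frac1T\sum_{t\le T}\Pr(G_t^c)\le1/8$.

*Proof.* Let $f(j,j')$ be the mass of $c_j\wedge c_{j'}$ on the set where it exceeds $\xi^{-3}\bar c_t$. Put $\bar f(j)=\sum_{j'}p_{t+2}(j')f(j,j')$. On $U_t$ we have $\xi^{-3}\bar c_t\le2\xi c$, so $\nu_{t+2}(U_t)\le2\xi+\bar f(i)$.

Draw $i'$ from $p_t$, independently of the rest of the run given $\mathcal H_t$. By (1),
$$\mathbb E\bar f(i')=\mathbb Ef(i',i)\le\mathbb E\,\nu_t\{c>\xi^{-3}\bar c_t\}\le\mathbb E\,\bar c_t\{c>\xi^{-3}\bar c_t\}+\xi^3\le2\xi^3.$$
Thus $\Pr(\bar f(i')>\xi)\le\xi$. The divergence between the laws of $(\mathcal H_{t+2},i)$ and $(\mathcal H_{t+2},i')$ is the conditional mutual information. Data processing therefore gives
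$$I(i;\mathcal H_{t+2}\mid\mathcal H_t)\ge\Pr(\bar f(i)>\xi)\log(1/\xi)-1.$$
The left sides sum to at most $2\log M$. The average in the lemma is thus at most $(2T^{-1}\log M+1)/\log(1/\xi)\le1/8$. ∎

### 6.2 Flow conservation at varying scales

For a measure $x$ and a function $\psi$ of paths $(s_0,s_1,\dots)$, write
$$\langle x,\psi\rangle_\theta=\sum_sx(s)\,\mathbb E^\theta[\psi\mid s_0=s].$$
Let $o=\frac{1-\gamma}{\gamma}\delta_\circ$, so that $|o|\le1$ and $o+d^\theta=\sum_{h\ge0}\gamma^hoK^h$.

A *scale function* is a map $\alpha:\mathcal X\cup\{\circ\}\to\{0,\dots,D\}$ with $\alpha(\circ)=0$. Along a path, write $\alpha_h=\alpha(s_h)$. A *scan* from position $h$ visits $h-1,h-2,\dots$ and stops at each visited $f$ with probability $g(f,h)=2^{-\min(\alpha_f,\alpha_h)}$. It reaches $f$ with probability $S(f,h)=\prod_{f<f'<h}(1-g(f',h))$. Define
$$(\mathsf O\psi)(s_0,s_1,\dots)=\sum_{h\ge1}\gamma^h\,\mathbf 1\{h\le L_{\alpha_h}\}\,g(0,h)S(0,h)\,\psi(s_h,s_{h+1},\dots),$$
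$$F_\theta(x;\psi)=\langle o+x,\mathsf O\psi\rangle_\theta-\langle x,\psi\rangle_\theta.$$
The flux $F_\theta$ compares the mass arriving at the joints with the mass that $x$ places there. It is affine in $x$ and linear in $\psi$.

**Lemma 10 (Splicing).** For every scale function there is a path function $\rho$ with values in $[0,1]$ such that the following hold for every instance $\theta$.

(a) $F_\theta(d^\theta;\psi)\le0$ for every bounded $\psi\ge0$.

(b) $\mathsf O\rho\le\rho$, and $F_\theta(x;\rho)\ge(1-|x|)/H-3\xi$ whenever $|x|\le2$.

(c) On $\{\alpha_0=a\}$, the function $\rho$ depends only on $s_0,\dots,s_{\ell_{a-1}}$.

(d) With $\sigma(s)=1-\gamma+\gamma2^{-\alpha(s)}$,
$$\rho\le\sigma(s_0)+\sum_{b<D}2^{-b}\sum_{h=1}^{\ell_b}\sigma(s_h).$$

*Proof.* Start a path at $\circ$. A scan stops at most once, so
$$\langle o+d^\theta,\mathsf O\psi\rangle_\theta\le|o|\sum_{h\ge1}\gamma^h\,\mathbb E\Big[\psi(s_h,\dots)\sum_{f<h}g(f,h)S(f,h)\Big]\le\langle d^\theta,\psi\rangle_\theta.$$
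This proves (a).

To construct $\rho$, fix a path and mark one position, choosing $n$ with probability $(1-\gamma)\gamma^n$. Scan from that mark, mark the position where the scan stops, and repeat. Let $\rho^*(h)$ be the probability that $h$ is marked, given $n\ge h$. By memorylessness, this is a fixed function $\rho^*$ evaluated at $(s_h,s_{h+1},\dots)$.

The least positive mark is $h$ with probability $\gamma^h\rho^*(h)S(0,h)$, and these probabilities sum to $\gamma$. Consequently
$$\rho^*=1-\gamma+\mathsf O^*\rho^*,\qquad\rho^*(f)=\sigma(s_f)+\sum_{h>f}A(f,h)\rho^*(h),\tag{2}$$
where $\mathsf O^*$ is $\mathsf O$ without its indicator and
$$A(f,h)=\gamma^{h-f}\,\mathbf 1\{\alpha_h<\alpha_f\}\,(2^{-\alpha_h}-2^{-\alpha_f})\,S(f,h).$$
Iterating the second identity writes $\rho^*(0)$ as a sum over chains $0=h_0<\dots<h_k$, with $k\ge0$, whose scales strictly decrease. A chain has weight $\sigma(s_{h_k})\prod_jA(h_{j-1},h_j)$. Define $\rho$ by keeping only the chains in which every step into scale $b$ has length at most $L_b$. Property (c) follows.

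A step of length $n$ into scale $b$ has weight at most $2^{-b}(1-2^{-b})^{n-1}$. These bounds sum to one, and their tail beyond $L_b$ is at most $e^{-\lambda}$. There are at most $2^D$ scale sequences, so $0\le\rho^*-\rho\le D2^De^{-\lambda}$. Similarly, $\mathsf O^*1\le2^D$ and $(\mathsf O^*-\mathsf O)1\le2^{D+1}e^{-\lambda}$. Since $e^{-\lambda}\le\xi^{20}$, the first identity in (2) yields
$$|\mathsf O\rho-\rho+1-\gamma|\le\xi.$$
Also $\rho=1$ when $\alpha_0=0$, and $\xi\le1-\gamma$. This proves (b).

For (d), group the chains with $k\ge1$ by their last position $h=h_k$ and the scale $b=\alpha_{h_1}$. Then $h\le\ell_b$, and the first step has weight at most $2^{-b}$. It remains to see that the products of the later steps sum to at most one. Since $\sum_fA(f,h')\le1$ for every $h'$, those steps, read backward from $h$, form a sub-Markov chain. Its scale strictly increases, so it visits scale $b$ at most once. ∎

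### 6.3 Choosing scales from the future

Call $s$ *volatile* if $c(s)>0$ and there are more than $400\lambda^4$ time intervals $[u,u']\subseteq[1,3T]$, with disjoint interiors, such that $\widehat\nu_{u'}(s)\ge e^{1/\lambda}\widehat\nu_u(s)$. Let $\mathcal V$ be the set of volatile states.

**Lemma 11 (Few states are volatile).** $\mathbb E\,c(\mathcal V)\le\xi$.

*Proof.* Put $\delta=1/(8\lambda)$. For fixed $s$ and $v>0$,
$$Y_t^v=\xi+\mathbb E[\min\{1,c(s)/v\}\mid\mathcal H_t]$$
is a martingale in $[\xi,1+\xi]$. Record a *move* whenever $\ln Y^v$ has changed by at least $\delta$ since the previous move, or since time $1$ if there is none. Let $n(s,v)$ count the moves up to time $3T$.

Let $Z$ be the change of $\ln Y^v$ from one move to the next, stopping at time $3T$ if necessary. Optional stopping gives $\mathbb E[-Z]=\mathbb E[e^Z-1-Z]$, conditionally on the past. The last integrand is nonnegative, and is at least $\delta^2/3$ when a move occurs. The range of $\ln Y^v$ is at most $\lambda$. So after any move, the expected number of further moves is at most $3\lambda/\delta^2=192\lambda^3$. Applying Markov's inequality $\lambda$ times gives
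$$\Pr\big(n(s,v)>400\lambda^4\big)\le2^{-\lambda}\Pr\big(n(s,v)\ge1\big).$$
A move requires $Y_t^v\ge\xi(1+\delta)$ for some $t$, and hence $v\le\mathbb E[c(s)\mid\mathcal H_t]/(\xi\delta)$. Therefore
$$\sum_s\int_0^\infty\Pr\big(n(s,v)>400\lambda^4\big)\,dv\le2^{-\lambda}\frac{3T}{\xi\delta}.\tag{3}$$

Given $\theta$ and a state with $c(s)>0$, Hoeffding's inequality shows that $|\widehat\nu_t(s)/c(s)-Y_t^{c(s)}|\le\xi\delta$ for all $t$, except with probability $\xi/2$. On this event, $\ln(\widehat\nu_t(s)/c(s))$ is within $2\delta$ of $\ln Y_t^v$ for every $v\in[c(s),(1+\delta)c(s)]$. Each interval in the definition of volatility then raises $\ln Y^v$ by at least $4\delta$, so $(u,u']$ contains a move. Thus, on this event,
$$c(s)\mathbf 1\{s\in\mathcal V\}\le\delta^{-1}\int_0^\infty\mathbf 1\{n(s,v)>400\lambda^4\}\,dv.$$
Sum over $s$ and use (3) with $2^{-\lambda}\le\xi^{20}$. ∎

For $t\in[T]$, define
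$$\Gamma_a=e^{(D-a)/\lambda}\in[1,e],\qquad x_t=\min_{0\le a\le D}\Gamma_a\widehat\nu_{t_a}.$$
Let $\alpha^t(s)$ be the largest index attaining the minimum, except that $\alpha^t=D$ on $\mathcal V$ and $\alpha^t(\circ)=0$. The factors $\Gamma_a$ favor later posteriors. An earlier one attains the minimum only where the overlap is about to rise.

Let $\rho_t$ and $\mathsf O_t$ correspond to $\alpha^t$, and put
$$\psi_{t,a}=\rho_t\,\mathbf 1\{\alpha^t(s_0)=a\},\qquad\Phi_{t,a}=(\psi_{t,a}+\mathsf O_t\psi_{t,a})\,\mathbf 1\{s_0\ne\circ\}.$$
By Lemma 10, $\Phi_{t,a}\le2\rho_t$, and both $\psi_{t,a}$ and $\mathsf O_t\psi_{t,a}$ depend only on the first $\ell_a$ steps.

**Lemma 12 (Total charge on a path).** There is a deterministic $Q=O(\lambda^8)$ such that $\sum_{t\le T}\Phi_{t,a}\le Q$ for every run, every path and every $a$.

*Proof.* Let $s\ne\circ$. If $\alpha^t(s)=b<D$, then $c(s)>0$, $s$ is not volatile, and $\widehat\nu_{t_{b+1}}(s)\ge e^{1/\lambda}\widehat\nu_{t_b}(s)$. These intervals have length $2L_{b+1}$. Splitting $t$ into residue classes modulo this length shows that there are at most $800\lambda^4L_{b+1}$ such $t$. Hence
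$$\sum_{t\le T}\big(1-\gamma+\gamma2^{-\alpha^t(s)}\big)\le\frac TH+T2^{-D}+\sum_{b<D}800\lambda^4L_{b+1}2^{-b}=O(\lambda^6).$$
The coefficients in Lemma 10(d) sum to at most $1+2\lambda D=O(\lambda^2)$. ∎

### 6.4 Comparison with a posterior replica

Fix $t$ and $a$, and use the flux associated with $\alpha^t$. A *replica* $\theta'$ is an instance drawn from the posterior given $\mathcal H_{t_a}$, conditionally independently of $\theta$ and the rest of the run. Write $c'$ for its candidate. Define
$$\beta=\frac{x_t}{\Gamma_a\widehat\nu_{t_a}}\in[0,1],\qquad y=\beta\,(c\wedge c'),\qquad y^0=y\,\mathbf 1_{U_t^c},$$
with $\beta=1$ where $c=0$. Then $\beta=1$ on $\{\alpha^t=a\}\setminus\mathcal V$, and $o+y^0\le B\omega_t$. Split $\psi_{t,a}=\psi^++\psi^-$ according to whether $c'(s_0)\ge c(s_0)$ or $c'(s_0)<c(s_0)$.

We next place the approximation error of an instance on the observed particles. For any instance $\vartheta=(K,j)$, define
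$$\zeta^\vartheta(s)=|c_j(s)-d^\vartheta(s)|,\qquad v_u^\vartheta=\sum_{h=0}^{L_a}\omega_uK^h,\qquad W_t^\vartheta=\bigcup_{1\le u\le t}\{\zeta^\vartheta\le B^2v_u^\vartheta\}.$$
The error $\zeta^\vartheta$ has mass at most $2r$. Particles rarely visit the complement of $W_t^\vartheta$:
$$Bv_t^\vartheta\big((W_t^\vartheta)^c\big)\le2r/B\le\xi.\tag{4}$$
Let $\zeta_u^\vartheta$ be the restriction of $\zeta^\vartheta$ to $W_u^\vartheta\setminus W_{u-1}^\vartheta$. A *site* $\tau$ consists of a particle, launched in some round $u$, and an offset $0\le h\le L_a$. Give it weight
$$z^\vartheta(\tau)=\frac{\zeta_u^\vartheta(s_h)}{Nv_u^\vartheta(s_h)}\le\frac{B^2}N,$$
with $0/0=0$. Write $\Phi_{t,a}(\tau)$ for the value of $\Phi_{t,a}$ on the particle's path from offset $h$ onward.

Given $\omega_t$, the objects $y^0$, $\psi^-$, $\mathsf O_t$ and $\Phi_{t,a}$ are determined by a list of $3Tm+2$ candidate indices: those of $c$ and $c'$, and all the $J_{u,l}$. Say that $\vartheta$ *fits* if both of the following hold for **every possible** such list.

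1. The average of $\frac{(o+y^0)(s_0)}{\omega_t(s_0)}(\mathsf O_t\psi^--\psi^-)$ over the particles launched in round $t$ is within $\xi$ of $F_\vartheta(y^0;\psi^-)$.
2. For each $u\le t$, the sum of $z^\vartheta(\tau)\Phi_{t,a}(\tau)$ over the sites of round $u$ is within $\xi^2$ of $\langle\zeta_u^\vartheta,\Phi_{t,a}\rangle_\vartheta$.

Quantifying over all lists is what permits the scales to depend on the future.

**Lemma 13 (Replica estimates).** Each of $\theta$ and $\theta'$ fits with probability at least $1-\xi$. Let $Z_{t,a}=\sum_\tau z^{\theta'}(\tau)\Phi_{t,a}(\tau)$, summed over the sites of rounds $u\le t$. Then, for each $a$,
$$\sum_{t\le T}\mathbb EZ_{t,a}\le4Q\lambda r+\xi.$$

*Proof.* Fix a list, and condition on $\theta$ and everything preceding the relevant launch. Each statistic is an average of $N$ independent variables of magnitude at most $4\xi^{-9}$, with the stated mean. The logarithm of the number of statistics is $O(Tm\log(2M))=O(\xi^{-8})$. Since $N=\xi^{-31}$, Hoeffding's inequality and a union bound show that $\theta$ fits with probability at least $1-\xi$.

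The statistics use at most $L_a+\ell_a\le2\ell_a$ steps of each particle. Whether $\vartheta$ fits is therefore a function of $(\vartheta,\mathcal H_{t_a})$. The pairs $(\theta,\mathcal H_{t_a})$ and $(\theta',\mathcal H_{t_a})$ have the same law, so the same bound holds for $\theta'$.

For a site of round $u\le t$, conditional independence gives
$$\mathbb E\big[z^{\theta'}(\tau)\Phi_{t,a}(\tau)\big]=\mathbb E\big[z^\theta(\tau)\,b_t(\tau)\big],\qquad b_t(\tau):=\mathbb E[\Phi_{t,a}(\tau)\mid\mathcal H_{t_a}].$$
Put $b(\tau)=\sum_{t\le T}b_t(\tau)\le2T$. Lemma 12 gives $\mathbb E[\sum_{t'\ge t}b_{t'}(\tau)\mid\mathcal H_{t_a}]\le Q$ for every $t$. Expand $b(\tau)^n$ over ordered tuples of times and condition successively from the last time to the first. This gives the energy inequality $\mathbb E\,b(\tau)^n\le n!\,Q^n$. Hence $\mathbb Ee^{b(\tau)/(2Q)}\le2$ and $\Pr(b(\tau)>2Q\lambda)\le2e^{-\lambda}$.

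Finally, $\mathbb E\sum_\tau z^\theta(\tau)=\mathbb E\sum_u|\zeta_u^\theta|\le2r$, and there are $TN(L_a+1)$ sites. Thus
$$\sum_t\mathbb EZ_{t,a}\le\mathbb E\sum_\tau z^\theta(\tau)b(\tau)\le4Q\lambda r+4T^2(L_a+1)B^2e^{-\lambda}\le4Q\lambda r+\xi.\qquad∎$$

**Lemma 14 (Flux at one scale).** For all $t$ and $a$,
$$\mathbb E\big[\mathbf 1_{G_t}F_\theta(x_t;\psi_{t,a})\big]\le e\,\mathbb E\big[\langle\zeta^\theta,\Phi_{t,a}\rangle_\theta+Z_{t,a}\big]+O(\xi).$$

*Proof.* We first bound $F_\theta(y;\psi_{t,a})$, assuming that both instances fit. The functions $\psi^\pm$ and $\mathsf O_t\psi^\pm$ take values in $[0,1]$.

We have $y\le c$, with equality at the nonvolatile starting states of $\psi^+$. Lemma 10(a) gives
$$F_\theta(y;\psi^+)\le F_\theta(c;\psi^+)+c(\mathcal V)\le\langle\zeta^\theta,\Phi_{t,a}\rangle_\theta+c(\mathcal V).\tag{5}$$

For $\psi^-$, the first fitting condition lets us pass to the replica:
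$$F_\theta(y;\psi^-)\le F_{\theta'}(y^0;\psi^-)+y(U_t)+2\xi.\tag{6}$$
At the nonvolatile starting states of $\psi^-$ we have $y=c'$, and at all its starting states $c'<c$. Hence
$$\langle y^0,\psi^-\rangle_{\theta'}\ge\langle c',\psi^-\rangle_{\theta'}-c(\mathcal V)-y(U_t).\tag{7}$$
Write $W=W_t^{\theta'}$, $\zeta'=\zeta^{\theta'}\mathbf 1_W$ and $\psi'=\psi^-\mathbf 1\{s_0\in W\}$. By (4), discarding the starts and arrivals outside $W$ costs at most $\xi$. Also $y^0\mathbf 1_W\le d^{\theta'}+\zeta'$ and $d^{\theta'}\mathbf 1_W\le c'+\zeta'$. Applying Lemma 10(a) to $\theta'$ and $\psi'$, we obtain
$$\begin{aligned}\langle o+y^0,\mathsf O_t\psi^-\rangle_{\theta'}&\le\langle o+d^{\theta'}+\zeta',\mathsf O_t\psi'\rangle_{\theta'}+\xi\\&\le\langle c',\psi^-\rangle_{\theta'}+\langle\zeta',\Phi_{t,a}\rangle_{\theta'}+\xi.\end{aligned}\tag{8}$$
The second fitting condition gives $\langle\zeta',\Phi_{t,a}\rangle_{\theta'}\le Z_{t,a}+\xi$. Combining (5)–(8),
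$$F_\theta(y;\psi_{t,a})\le\langle\zeta^\theta,\Phi_{t,a}\rangle_\theta+Z_{t,a}+2c(\mathcal V)+2y(U_t)+4\xi.\tag{9}$$
If either instance fails to fit, which has probability at most $2\xi$, the left side is at most $2$.

Now average over the replica with the run fixed. This turns $y$ into $\beta\nu_{t_a}$. Since $x_t=\Gamma_a\beta\widehat\nu_{t_a}$, $\Gamma_a\ge1$, and the term involving $o$ is nonnegative,
$$F_\theta(x_t;\psi_{t,a})\le\Gamma_a\Big(F_\theta(\beta\nu_{t_a};\psi_{t,a})+\|\widehat\nu_{t_a}-\nu_{t_a}\|_1\Big).$$
Moreover, $\beta\widehat\nu_{t_a}\le x_t\le e\,\widehat\nu_{t+2}$. The definition of $G_t$ and (1) therefore give $\mathbb E[\mathbf 1_{G_t}y(U_t)]=O(\xi)$. Taking expectations in (9), and using (1), Lemma 11 and $\Gamma_a\le e$, proves the claim. ∎

### 6.5 Proof of Theorem 8

Let $\Delta_t=\frac1m\sum_l\mathrm{TV}(c,c_{J_{t_D,l}})$. Since $\Gamma_D=1$, we have $|x_t|\le|\widehat\nu_{t_D}|=1+\xi-\Delta_t$. Lemma 10(b) gives
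$$\frac{\Delta_t}H\le\sum_{a=0}^DF_\theta(x_t;\psi_{t,a})+4\xi.$$
By Lemma 12, $\sum_t\langle\zeta^\theta,\Phi_{t,a}\rangle_\theta\le2rQ$ for each $a$. Lemmas 13 and 14 now yield
$$\frac1T\sum_{t\le T}\mathbb E[\mathbf 1_{G_t}\Delta_t]=O\left(\frac{rH\lambda^{10}}T+\lambda H\xi\right)\le\frac\eta{16}$$
for sufficiently large $C_0$ and $C_1$.

By Lemma 9 and Markov's inequality, the output is within $\eta/2$ of $c$ with probability at least $3/4$. It is then within $\eta/2+r\le\eta$ of $d^\theta$. The auditor uses $3T$ rounds, and $\lambda=\Theta(\log q)$. ∎

## 7 Analytic Benchmarks

Table 1 evaluates the bounds for fixed $\eta$, large $H$, and $q=H^{O(1)}$ above the threshold of Theorem 4. In the first two rows, the upper bounds come from Theorem 7 with $r=1/H$ and $k=\lceil2\log M/\log q\rceil$. The last row uses Theorem 8 with $r=H^{-1/(p+1)}$. All three lower bounds follow from Corollary 6(b).

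| Capacity assumption | Worst-case rounds |
|---|---|
| $C(1/H)\le C$, with $1\le C\le H$ | $\Theta(1+C/\log q)$ |
| $C(r)\le n\log(1/r)$, with $1\le n\le\sqrt H$ | $\Theta(n)$ |
| $C(r)\le r^{-p}$, with $p>0$ fixed | $H^{p/(p+1)}$, up to logarithms |

*Table 1: Round complexity for three capacity profiles. The first row uses the capacity of [1].*

## 8 Discussion

The lower bounds grant exact action distributions and known dynamics, while the upper bounds use neither. Given the cover, these advantages therefore save at most polylogarithmic factors in worst-case rounds. Theorem 8 also applies when the candidates describe only state occupancies and that is all the auditor must recover.

The law is a worst-case statement over classes with a given capacity profile, and individual classes can be easier. Its matching lower bound uses $q^3$ actions, although the $2^{C/k}$ bound needs only two. The auditors must be able to query arbitrary states. We have not optimized the exponents $10$ and $64$. It remains open whether the logarithmic overhead can be removed and whether the additive bound has an efficient algorithm.

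## 9 Conclusion

Occupancy Rashomon capacity determines the worst-case amount of interaction that an audit needs. With a fine cover, $k$ rounds take a $k$-th root of the exponential cost of a static audit. With a coarser cover, the auditor pays for identifying a cover element and for the behavior the cover misses, and these two costs add up to logarithmic factors.

## A Additional Proof Details

### A.1 Minimax reduction for Theorem 8

There are finitely many deterministic algorithms with $3T$ rounds of $q$ queries and output in $[M]$. Associate with each instance the vector of their success probabilities. Section 6 shows that every finite convex combination of these vectors has a coordinate at least $3/4$. Their convex hull is therefore disjoint from the open convex set $\{z:\max_jz_j<3/4\}$. A separating hyperplane has a nonnegative normal. After normalization, this is a distribution on algorithms whose success probability is at least $3/4$ on every instance.

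### A.2 The case $T>\lambda H$

The endpoint of a rollout of geometric length has law $d$. Truncating the rollout at $\lceil H\ln(8/\eta)\rceil\le\lambda H$ steps changes that law by at most $\eta/8$. With $n=O(\eta^{-2}\log(2M))$ rollouts, the empirical measure agrees with $d$ to within $\eta/4$ on all sets $\{c_j>c_{j'}\}$, with probability at least $2/3$.

Following [9], output the candidate $c_j$ with the least maximum discrepancy from the empirical measure on these sets. Both $c_i$ and $c_j$ have discrepancy at most $r+\eta/4$. Hence $\mathrm{TV}(c_j,c_i)\le2r+\eta/2$, and $\mathrm{TV}(c_j,d)\le3r+\eta/2\le\eta$. Running $q$ rollouts at a time takes at most $\lambda H(1+n/q)=O(T)$ rounds.
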